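# ON NONPARAMETRIC IDENTIFICATION OF SUMS OF SANDWICH SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of $R$ sandwich (Wiener–Hammerstein) systems with summable impulse responses is identified from its input and total output. The input is i.i.d. with zero mean, finite variance and an unknown bounded density, locally bounded below on the interval that carries it. The front filters are distinct up to gain and delay. If no nonlinearity is a polynomial of degree less than $2R$, the branches are unique up to order, gains, delays and polynomial terms of degree less than $R$. The bound $2R$ is sharp. For nonpolynomial, possibly discontinuous nonlinearities, the blocks depend on the input–output map in a Lipschitz manner, with nonlinearities compared on compact intervals and output filters tap by tap. In sub-Gaussian noise, penalized least squares is then consistent for known $R$. For exponentially stable filters, piecewise smooth nonlinearities and a rapidly decreasing input density, it also finds $R$ and attains the rate of univariate regression in $L_p$, $1\le p<2$.

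**Keywords:** parallel Wiener–Hammerstein system, identifiability, nonparametric estimation, rate of convergence

## 1. INTRODUCTION

Block-oriented models describe a nonlinear dynamic system through a few filters and functions of one variable. A single cascade is a restrictive model. Sums of sandwich systems, each made of a filter, a memoryless nonlinearity and a second filter, approximate broad classes of causal time-invariant systems (Palm, 1979), (Sandberg, 1992). Approximation theorems do not say whether the blocks of such a sum can be recovered. The difficulty is that neither the input nor the output of any nonlinearity is measured, and the outputs of the branches are added together.

Krzyżak, Sąsiadek and Kégl (2005) motivate their work by Sandberg's theorem and ask for methods that admit limiters and quantizers. They treat the Hammerstein system, that is, one branch without a front filter, by a Hermite series estimate. For one sandwich, uniqueness up to gains and delays was proved by Boyd and Chua (1983). Correlation methods for Gaussian input are described by Billings and Fakhouri (1982). Nonparametric methods for a single cascade can be found in (Greblicki and Pawlak, 2008) and (Mzyk and Wachel, 2017).

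Several branches have been studied with parametric models. Schoukens et al. (2015) identify parallel systems with rational filters, and Usevich, Dreesen and Ishteva (2021) use tensor methods for finite impulse responses and polynomial nonlinearities. With finite memory the model is a finite sum of ridge functions. Uniqueness of such sums was studied by Diaconis and Shahshahani (1984) and Yuan (2011), and Chen (1991) obtained dimension-free regression rates for smooth ones. These results do not cover infinite memory, where there are infinitely many ridge functions of infinitely many variables.

This paper gives uniqueness, stability and convergence theorems for any finite number of branches. Both filters of each branch may have infinite impulse responses and unknown delays, and need not be minimum phase. The input density need not be Gaussian, smooth or known. The nonlinearities need not be continuous, invertible or correlated with their inputs.

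The main result is Theorem 2. It applies when the front filters are distinct and the nonlinearities are not polynomials. Any model with no more branches than the system, whose output is within a small distance $\delta$ of the true output, then has its blocks within $C\delta$ of the true blocks, in the sense defined in Section 2. No regularity is required of the model. Prediction bounds for such models therefore become identification bounds with no loss in the rate.

Removing ridge functions by finite differences is a classical device; see (Kagan, Linnik and Rao, 1973) and (Diaconis and Shahshahani, 1984). Here it is combined with a resampling argument, which controls an entire infinite impulse response and the shifts of a discontinuous nonlinearity. The estimate follows the complexity regularization principle of Barron (1991).

## 2. PARALLEL SANDWICH SYSTEM

The following condition on the input is assumed throughout.

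**(A)** The variables $X_t$ are i.i.d. with zero mean and variance $\sigma^2<\infty$. They have a bounded density $f$, which vanishes outside an open interval $I$ and is bounded away from zero on compact subsets of $I$.

Uniform and Gaussian inputs satisfy (A). Write $x=(x_0,x_1,\dots)=(X_t,X_{t-1},\dots)$ and $a\cdot x=\sum_l a_lx_l$. Sequences are extended by zero to negative indices, and $(S^ja)_l=a_{l-j}$. Sequence norms are denoted by $|a|_1,|a|_2,|a|_\infty$. Fix $p\in[1,2]$ and put $\|G\|_p=(E|G(x)|^p)^{1/p}$.

A *system with $R$ branches* is

$$F(x)=c+\sum_{r=1}^R\sum_{j\ge0}k_{r,j}\,\phi_r(S^jh_r\cdot x). \tag{1}$$

The front filters $h_r$ and output filters $k_r$ are nonzero, causal and summable. The functions $\phi_r$ are Borel, with $\|\phi_r(h_r\cdot x)\|_p<\infty$. A branch is unchanged by the *rescaling*

$$(h,\phi,k)\mapsto\big(\alpha S^{-i}h,\ \alpha'\phi(\cdot/\alpha),\ S^ik/\alpha'\big),\qquad \alpha\alpha'\ne0,\ i\in\mathbb Z .$$

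We normalize the true system so that $h_{r,0}=1$ and the first nonzero tap of $k_r$, at lag $d_r$, equals one. Primes will mark a competing system. A rescaled competitor may have finitely many front taps at negative indices.

Let $I(a)$ be the open interval of all values $a\cdot z$, where $z$ is finitely supported with entries in $I$. Then $a\cdot x\in I(a)$ almost surely. Put $I_r=I(h_r)$. We use two conditions on the true system.

**(B)** The filters $h_1,\dots,h_R$ are distinct.

**(C)** No $\phi_r$ equals a polynomial almost everywhere on $I_r$.

Condition (B) cannot be dropped. If $h_1=h_2$, the pairs $(\phi_1,k_1),(\phi_2,k_2)$ can be replaced by $(\phi_1+\phi_2,k_1),(\phi_2,k_2-k_1)$.

Additive constants in the $\phi_r$ cannot be identified, and some systems have a further polynomial ambiguity. For finitely supported $z$ let

$$Q_{r,q}(z)=\sum_jk_{r,j}(S^jh_r\cdot z)^q .$$

If $\sum_r\alpha_rQ_{r,q}=0$ and the input has enough moments, adding $\alpha_ru^q$ to each $\phi_r$ leaves $F$ unchanged. Let $q_0$ be the largest $q\ge1$ for which $Q_{1,q},\dots,Q_{R,q}$ are linearly dependent, and let $q_0=0$ if there is none.

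*Lemma 1.* Let $h^1,\dots,h^N$ be distinct causal sequences with $h^i_0=1$, and let $q\ge N$. If $\sum_i\sum_{j\ge0}\alpha_{i,j}(S^jh^i\cdot z)^q=0$ for all finitely supported $z$, then all $\alpha_{i,j}$ vanish.

*Proof.* Otherwise take the least $j$ with a nonzero coefficient. Differentiating in $z_j$ gives $\sum_i\alpha_{i,j}(S^jh^i\cdot z)^{q-1}=0$. Fix $i$ and differentiate along $N-1$ vectors, each annihilating one of the other linear forms but not the $i$th. This gives $\alpha_{i,j}=0$ for every $i$, a contradiction. ∎

Thus $q_0\le R-1$ under (B). The same differentiation shows that $q_0=0$ if the $h_r$ are linearly independent and so are the convolutions $k_r*h_r$.

*Theorem 1.* Assume (B), and let no $\phi_r$ be a polynomial of degree less than $2R$ on $I_r$. If a system $F'$ with at most $R$ branches equals $F$ almost surely, then it has exactly $R$ branches. After renumbering and rescaling, $h_r'=h_r$, $k_r'=k_r$, and $\phi_r-\phi_r'$ is a polynomial of degree at most $q_0$ almost everywhere on $I_r$.

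*Remark 1.* The bound $2R$ is sharp for every $R$. Take a bounded input and $q=2R-1$. Then

$$\sum_{i=0}^{q}(-1)^{q-i}\binom qi(x_0+ix_1)^q-q!\,x_1^q=0 .$$

The terms in $x_0^q$ (from $i=0$) and $q!\,x_1^q$ together form one branch. This is therefore a relation among $2R$ branches with distinct front filters. Moving $R$ of them to the other side gives two decompositions of one system.

For an interval $V$, let $\|g\|_V$ be the Lebesgue $L_p(V)$ norm. Let $[g]_{m,V}$ be the distance in this norm from $g$ to the polynomials of degree less than $m$. Fix an integer $J$ and compact intervals $V_r\subset I_r$. The identification error of $F'$ is

$$\operatorname{err}_p(F')=\inf\sum_{r=1}^R\Big(|h_r-h_r'|_2+\max_{0\le j\le J}|k_{r,j}-k'_{r,j}|+[\phi_r-\phi'_r]_{q_0+1,V_r}\Big).$$

The infimum is over renumberings and rescalings of $F'$. The error is infinite if $F'$ does not have $R$ branches. When $q_0=0$, the last term is the $L_p$ error up to an additive constant.

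*Theorem 2.* Assume (B) and (C). There are $\delta_0>0$ and $C<\infty$, depending on the true system, $f$, $p$, $J$ and the $V_r$, with the following property. Every system $F'$ with at most $R$ branches and $\|F-F'\|_p\le\delta_0$ has exactly $R$ branches, and

$$\operatorname{err}_p(F')\le C\,\|F-F'\|_p .$$

## 3. IDENTIFICATION ALGORITHM AND CONVERGENCE

In this section $\phi_r(h_r\cdot x)\in L_2$ for all $r$. Let $m_n=\lceil\log^2n\rceil$. We observe $X_{1-m_n},\dots,X_n$ and

$$Y_t=F(X_t,X_{t-1},\dots)+Z_t,\qquad t=1,\dots,n .$$

The noise is independent of the input and, for a known $\sigma_Z>0$ and all finite real sequences $w$,

$$E\exp\Big(\sum_tw_tZ_t\Big)\le\exp\Big(\tfrac12\sigma_Z^2\sum_tw_t^2\Big). \tag{2}$$

This permits colored noise. In particular, it covers i.i.d. sub-Gaussian disturbances entering between each nonlinearity and its output filter.

Let $T_1,T_2,\dots$ be the system $1,\cos\pi u,\sin\pi u,\cos2\pi u,\dots$. A *candidate* $G$ is a system (1) with finitely many rational taps and rational $c$, whose nonlinearities are finite sums of pieces

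$$1_{[u_1,u_2)}(u)\;w\sum_{\nu=1}^Nz_\nu T_\nu(u),\qquad u_1,u_2,w\in\mathbb Q,\quad z_\nu\in\mathbb Z .$$

List all counts, numerators, denominators and coefficients $z_\nu$ in a fixed order, so that the list determines $G$. Let $\ell(G)$ be the sum of $2\log(3+3|z|)$ over the entries $z$ of the list. Since $\sum_{z\in\mathbb Z}(3+3|z|)^{-2}<1/2$,

$$\sum_Ge^{-\ell(G)}\le1 . \tag{3}$$

Call $G$ *admissible* if it depends only on $x_0,\dots,x_{m_n-1}$, $\sup|G|\le\log n$, and $\ell(G)\le n/\log^5n$. There are finitely many admissible candidates. With $G_t=G(X_t,X_{t-1},\dots)$, put

$$L_n(G)=\frac1n\sum_{t=1}^n(Y_t-G_t)^2+\frac{8\sigma_Z^2\,\ell(G)}n .$$

Let $R(G)$ denote the number of branches of $G$. If $R$ is known, let $\hat F_{n,R}$ minimize $L_n$ over admissible $G$ with $R(G)\le R$. If $R$ is unknown, let $\hat F_n$ minimize $L_n(G)+R(G)/\log n$ over all admissible $G$.

For $\beta>1/2$, call $\phi$ *piecewise $\beta$-smooth* if the following holds. The integers and finitely many other points divide the line into intervals, and on each of them $\phi$ agrees with a series $\sum c_\nu T_\nu$ for which $\sum\nu^{2\beta}c_\nu^2$ is bounded by a common constant. For integer $\beta$, this includes bounded functions with $\beta$ bounded derivatives away from finitely many points.

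*Theorem 3.* Assume (B), (C) and (2).

(i) For $1\le p\le2$, $\operatorname{err}_p(\hat F_{n,R})\to0$ in probability.

(ii) Suppose in addition that all impulse responses decay exponentially, that $\sup_u|u|^qf(u)<\infty$ for every $q>0$, and that all $\phi_r$ are piecewise $\beta$-smooth. Then $P\{R(\hat F_n)=R\}\to1$ and, for $1\le p<2$,

$$\operatorname{err}_p(\hat F_n)=O_P\big(n^{-\beta/(2\beta+1)}\big).$$

(iii) If in (ii) all $\phi_r$ are step functions with finitely many jumps, then $\operatorname{err}_p(\hat F_n)=O_P(n^{-1/2}\log n)$ for $1\le p<2$.

For $p=2$, the rates in (ii) and (iii) hold with an extra factor $\log^2n$.

*Remark 2.* The exponent in (ii) is the optimal one for univariate regression (Stone, 1982), that is, for one nonlinearity with no dynamics. The estimate $\hat F_n$ uses no knowledge of $R$, $\beta$, $f$, the delays or the decay rates. The decay condition holds for stable ARMA filters of any order.

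## 4. PROOFS

The letters $c$ and $C$ now denote positive constants that may change from line to line. Put $\Delta_sg(u)=g(u+s)-g(u)$. Two known results are used.

*Whitney's inequality* (DeVore and Lorentz, 1993, Chapter 6). For a compact interval $V$ and $g\in L_p(V)$,

$$[g]_{m,V}\le C_m\sup_{0<t\le|V|/m}\|\Delta_t^mg\|_{\{u:\ u,\,u+mt\in V\}} .$$

*Density bound* (Rudelson and Vershynin, 2015, Theorem 1.2). If finitely many independent variables $\xi_l$ have densities bounded by $K$, then $\sum w_l\xi_l$ has a density bounded by $\sqrt2K/|w|_2$.

### 4.1 Isolating a pair of terms

*Lemma 2.* Fix a summable sequence $a$ with $a_j=1$, a compact interval $V\subset I(a)$, an integer $m\ge1$ and $\theta>0$. There are $\kappa>0$, $C$ and a compact interval $V^*\subset I(a)$, depending only on these data, $f$ and $p$, with the following property. Let

$$G(x)=\psi(a\cdot x)-\psi'(b\cdot x)+\sum_{i=1}^{m-1}\psi_i(a^i\cdot x)+G_0(x),$$

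where all terms are in $L_p$, $G_0$ does not depend on $x_j$, and the summable sequences $b,a^i$ satisfy

$$b_j=a^i_j=1,\qquad|a^i-a|_\infty\ge\theta,\qquad|b-a|_\infty\le\kappa .$$

Put $\delta=\|G\|_p$ and $\varepsilon=\min(|a-b|_2,\kappa)$. Then

(a) $[\Delta_s\psi]_{m,V}\le C\delta$ for all $|s|\le\varepsilon$;

(b) if $|a-b|_2\le\kappa$, then $[\psi-\psi']_{m,V}\le C\delta+C\sup_{|s|\le\varepsilon}\|\Delta_s\psi\|_{V^*}$.

*Proof.* It suffices to prove both bounds on a small interval around each $u_0\in V$. Finitely many such intervals cover $V$ with overlaps. Approximating polynomials on neighboring intervals are close on the overlap, and hence on $V$, since their degrees are less than $m$.

*Localization.* Choose a finitely supported $x^0$ with entries in $I$ and $a\cdot x^0=u_0$. Choose $\eta>0$ so that all intervals $[x^0_l-8\eta,x_l^0+8\eta]$ lie in one compact subset of $I$. Then choose $L\ge j$ beyond the support of $x^0$, and $0<\rho\le\min(\eta,\sigma)$, so that

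$$\rho^2|a|_2^2+\sigma^2\sum_{l>L}a_l^2\le\eta^2/100 .$$

For each $i\ge1$ pick $l_i$ with $|a^i_{l_i}-a_{l_i}|\ge\theta$. With $\mathbf e_l$ denoting the unit vectors, put

$$v_0=\mathbf e_j,\qquad v_i=\frac{a^i_{l_i}\mathbf e_j-\mathbf e_{l_i}}{a^i_{l_i}-a_{l_i}} .$$

Then $a\cdot v_i=1$ and $|v_i|_1\le1+(1+|a|_\infty)/\theta$ for all $i$, while $a^i\cdot v_i=0$ for $i\ge1$.

Let $A=\{0,\dots,L\}\cup\{l_1,\dots,l_{m-1}\}$. Let $y$ have independent coordinates, uniform on $[-\rho,\rho]$ for $l\in A$ and with density $f$ otherwise. By Chebyshev's inequality, $P\{|a\cdot y|>\eta\}\le1/100$.

If $w$ is supported on $A$ and $|w|_\infty\le7\eta$, the law of $x^0+y+w$ is at most $C$ times the law of $x$. Here $C$ does not depend on the positions $l_i$, since $|A|\le L+m$. Hence

$$E|G(x^0+y+w)|^p\le C\|G\|_p^p . \tag{4}$$

This holds for any functional in $L_p$. Applying it to $\psi(a\cdot x)$ with $w=u\mathbf e_j$ and integrating in $u$ shows that $\psi$ is locally in $L_p$ on $I(a)$. Likewise $\psi'$ is locally in $L_p$ on $I(b)$, which contains $[u_0-7\eta,u_0+7\eta]$ for small $\kappa$.

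Take $|\tau_i|\le2\kappa$, with $\kappa$ so small that $\sum|\tau_i|\max(1,|v_i|_1)\le\eta$. Form the mixed difference of $G$ with increments $\tau_0v_0,\dots,\tau_{m-1}v_{m-1}$ at the point $x^0+y+u\mathbf e_j$, where $|u|\le6\eta$. It annihilates $G_0$ and all terms $\psi_i$. Put

$$g=\Delta_{\tau_0}\cdots\Delta_{\tau_{m-1}}\psi,\qquad g'=\Delta_{\tau_0b\cdot v_0}\cdots\Delta_{\tau_{m-1}b\cdot v_{m-1}}\psi' .$$

By (4),

$$E\int_{-6\eta}^{6\eta}\big|g(u_0+a\cdot y+u)-g'(b\cdot(x^0+y)+u)\big|^p\,du\le C\delta^p .$$

Write $N_i=[u_0-i\eta,u_0+i\eta]$ and $e(y)=(a-b)\cdot(x^0+y)$. Markov's inequality and a change of variable show that, with probability at least $0.9$,

$$\|g-g'(\cdot-e(y))\|_{N_5}\le C\delta . \tag{5}$$

*Proof of (a).* We may assume $\varepsilon>0$. Take all $\tau_i=t$, where $|t|\le\kappa$. Since $|a-b|_\infty\le\kappa$, there is a finite set $B$ of indices on which $a-b$ has Euclidean norm between $\varepsilon/2$ and $2\varepsilon$. Let $\bar y$ be $y$ with the coordinates in $B$ redrawn independently, and put $D=e(\bar y)-e(y)$. Then $ED^2\le8\sigma^2\varepsilon^2$, and $D$ has a density bounded by $C/\varepsilon$.

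Take $\kappa$ so small that $10\sigma\kappa\le\eta$. With probability at least $1/2$, (5) holds for both $y$ and $\bar y$, and $|D|\le10\sigma\varepsilon$. In that case $g(u)$ and $g(u+D)$ are both within $C\delta$, in $L_p(N_4)$, of the same function $g'(u-e(y))$. Thus $D$ belongs with probability at least $1/2$ to the closed set

$$\mathcal D=\{\zeta:\ |\zeta|\le10\sigma\varepsilon,\ \|\Delta_\zeta g\|_{N_4}\le C\delta\}.$$

It follows that $\mathcal D$ has Lebesgue measure at least $c\varepsilon$.

Choose an integer $K$ with $Kc>20\sigma+2$, and let $|s|\le\varepsilon$. The sets $\mathcal D+is/K!$, $0\le i\le K$, lie in an interval of length $(20\sigma+2)\varepsilon$, so two of them meet. Hence $is/K!=\zeta-\zeta'$ for some $1\le i\le K$ and $\zeta,\zeta'\in\mathcal D$. This gives $\|\Delta_{is/K!}\,g\|_{N_3}\le2C\delta$. Adding $K!/i$ such increments, we obtain

$$\|\Delta_t^m\Delta_s\psi\|_{N_1}\le C\delta .$$

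Whitney's inequality gives (a) on the interval of length $\kappa$ centered at $u_0$.

*Proof of (b).* Now $|b\cdot v_i-1|\le C\varepsilon\le1/2$ for small $\kappa$. Take $\tau_i=t/(b\cdot v_i)$ with $|t|\le\kappa$, so that $g'=\Delta_t^m\psi'$. By Chebyshev's inequality some $y$ satisfies both (5) and $|e(y)|\le C\varepsilon\le\eta$. For this $y$,

$$\|g(\cdot+e(y))-\Delta_t^m\psi'\|_{N_1}\le C\delta .$$

The function $g(\cdot+e(y))-\Delta_t^m\psi$ is a signed sum of $2^m$ terms $\Delta_{s_2}\psi(\cdot+s_1)$, with $|s_1|\le\eta$ and $|s_2|\le C\varepsilon\le\eta$. Splitting $s_2$ into boundedly many steps of size at most $\varepsilon$ gives

$$\|\Delta_t^m(\psi-\psi')\|_{N_1}\le C\delta+C\sup_{|s|\le\varepsilon}\|\Delta_s\psi\|_{N_3}.$$

Whitney's inequality completes the proof. ∎

We apply the lemma to $G=F-F'$. By causality, at most $2R(j+1)$ of its terms depend on $x_j$. We divide the direction of each such term by its $j$th entry and absorb that factor into the nonlinearity. All other terms go into $G_0$. Zero terms may be added to increase $m$.

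### 4.2 Proof of Theorem 1

Normalize the front filters of $F'$ in the same way as those of $F$, and collect terms with equal filters. Then

$$\sum_h\sum_{j\ge0}\psi_{h,j}(S^jh\cdot x)=\text{const}\quad\text{almost surely},$$

where $h$ runs over at most $2R$ distinct filters. The directions $S^jh$ are pairwise nonproportional. Lemma 2(b) with $b=a$, $\psi'=0$ and $\delta=0$ shows that every $\psi_{h,j}$ is a polynomial on $I(h)$. For each $h$ these functions lie in a finite-dimensional space, so their degrees have a maximum $q$. Set $q=0$ if they are all constant.

Suppose $q\ge1$, and let $\alpha_{h,j}$ be the coefficients of $u^q$. Fix almost any value of the coordinates beyond a given index. The sum is then a constant polynomial in the remaining coordinates, so its part of degree $q$ vanishes. Therefore

$$\sum_{h,j}\alpha_{h,j}(S^jh\cdot z)^q=0 \tag{6}$$

for all finitely supported $z$. By Lemma 1, $q<2R$.

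Each $h_r$ must now occur in $F'$, since otherwise $\psi_{h_r,d_r}=\phi_r$. So $F'$ has $R$ branches and we may take $h_r'=h_r$. Each function $k_{r,j}\phi_r-k'_{r,j}\phi_r'$ is a polynomial of degree less than $2R$. Taking $j=d_r$ shows that $k'_{r,d_r}\neq0$. Rescale this tap to one; then $P_r=\phi_r-\phi_r'$ is such a polynomial. Consequently so is $(k_{r,j}-k'_{r,j})\phi_r$, which forces $k_r'=k_r$. Finally $\psi_{h_r,j}=k_{r,j}P_r$, and (6) gives $q\le q_0$. ∎

### 4.3 Proof of Theorem 2

Let $\delta=\|F-F'\|_p$, $d=\max d_r$ and $m_0=2R(d+1)$. Increase $J$ so that, for $q_0<q<m_0$, the forms $Q_{1,q},\dots,Q_{R,q}$ remain independent when restricted to the variables $z_0,\dots,z_J$. Put $M=2R(J+d+1)$. By (C) we may enlarge $V_r$ so that it contains $0$ in its interior and $\phi_r$ is not a polynomial of degree at most $M$ on it. Lemma 2 will be applied finitely many times, and $\delta_0$ will be decreased finitely many times.

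*Step 1: matching the branches.* There is $\theta_0>0$ such that, for $(r,i)\ne(r',j)$ and all real $\alpha$,

$$|S^ih_r-\alpha S^jh_{r'}|_\infty\ge\theta_0\max(1,|\alpha|).$$

By symmetry it suffices to check this for $|\alpha|\le1$. If $|i-j|$ is large, the $i$th entry of the difference is at least $1/2$. For the finitely many other relative shifts, the vectors are nonproportional by (B), and compactness applies. It follows that

$$|b-\alpha b'|_\infty\ge\theta_0/2\quad\text{if}\quad|b-S^ih_r|_\infty\le\theta_0/4,\quad|b'-S^jh_{r'}|_\infty\le\theta_0/4 . \tag{7}$$

Fix $0<\theta\le\theta_0/4$, and put $a=S^{d_r}h_r$. Suppose that every nonzero-tap term of $F'$ involving $x_{d_r}$ has normalized direction at distance at least $\theta$ from $a$. Lemma 2(b) with $b=a$ and $\psi'=0$ then gives $[\phi_r]_{m_0,V_r}\le C_\theta\delta$. This is false for small $\delta$. Hence some branch of $F'$ has a term with nonzero tap and direction within $\theta$ of $a$.

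By (7), one branch of $F'$ cannot serve two values of $r$. So $F'$ has exactly $R$ branches, and after renumbering and rescaling,

$$h'_{r,0}=1,\qquad k'_{r,d_r}=1,\qquad|h_r-h_r'|_\infty<\theta .$$

The matched term had lag at most $d_r$ before rescaling. Therefore $k_r'$ is still causal, and $h_r'$ vanishes at indices below $-d$.

For $0\le j\le J+d$, consider the pair

$$a=S^jh_r,\qquad b=S^jh_r',\qquad\psi=k_{r,j}\phi_r,\qquad\psi'=k'_{r,j}\phi_r', \tag{8}$$

taking $b=a$ instead if $k'_{r,j}=0$. By (7), all other directions have separation at least $\theta_0/2$ from $a$, whatever the value of $\theta$. We may therefore choose $\theta$ below all the constants $\kappa$ that Lemma 2 supplies in the following steps.

*Step 2: the front filters.* Put $\varepsilon_r=|h_r-h_r'|_2$. Since $\phi_r$ is not a polynomial of degree at most $m_0$ on $V_r$, there is a smooth $\chi$ supported in the interior of $V_r$ with $\int\phi_r\chi^{(m_0+1)}\ne0$. The function $\chi^{(m_0)}$ annihilates polynomials of degree less than $m_0$, and

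$$\int(\Delta_s\phi_r)\,\chi^{(m_0)}=-s\int\phi_r\,\chi^{(m_0+1)}+O(s^2).$$

Hence $[\Delta_s\phi_r]_{m_0,V_r}\ge c|s|$ for $|s|\le s_0$, with some $s_0>0$. Lemma 2(a) at $j=d_r$ gives $\min(\varepsilon_r,\kappa,s_0)\le C\delta$. For small $\delta$, therefore,

$$\varepsilon_r\le C\delta . \tag{9}$$

Now fix any compact interval $V\subset I_r$ and let $|s|\le\varepsilon_r$. By Lemma 2(a), $\Delta_s\phi_r$ is within $C\delta$ on $V$ of a polynomial $P$ of degree less than $m_0$. The coefficients of $P$ are its integrals against $m_0$ fixed smooth functions supported inside $V$. The integrals of $\Delta_s\phi_r$ against these functions are $O(|s|)$. By (9) the coefficients are $O(\delta)$, and so

$$\sup_{|s|\le\varepsilon_r}\|\Delta_s\phi_r\|_V\le C\delta . \tag{10}$$

This estimate takes the place of a smoothness assumption on $\phi_r$.

*Step 3: the output filters.* Apply Lemma 2(b) to the pairs (8), and use (10) on $V^*$. We obtain

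$$[\phi_r-\phi_r']_{m_0,V_r}\le C\delta,\qquad[k_{r,j}\phi_r-k'_{r,j}\phi_r']_{M,V_r}\le C\delta\quad(j\le J+d).$$

Hence $|k_{r,j}-k'_{r,j}|\,[\phi'_r]_{M,V_r}\le C\delta$. Also $[\phi'_r]_{M,V_r}\ge[\phi_r]_{M,V_r}-C\delta\ge c$. Thus

$$|k_{r,j}-k'_{r,j}|\le C\delta\qquad(j\le J+d). \tag{11}$$

*Step 4: the polynomial parts.* Choose $P_r(u)=\sum_{q<m_0}\pi_{r,q}u^q$ with $\|\phi_r-\phi_r'-P_r\|_{V_r}\le C\delta$. It remains to show that $|\pi_{r,q}|\le C\delta$ for $q>q_0$.

Take $\eta>0$ with $[-2\eta,2\eta]\subset V_r$ for all $r$. By Chebyshev's inequality and (9), we can fix $L\ge J+d$ so that, for small $\delta$, the following event has probability at least $1/2$: for all pairs (8), the coordinates beyond $L$ contribute at most $\eta$ in absolute value to $a\cdot x$ and $b\cdot x$. Next fix $\rho$ with $[-\rho,\rho]\subset I$, so small that coordinates $x_0,\dots,x_L\in[-\rho,\rho]$ also contribute at most $\eta$.

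Let $\Omega$ be the product of the cube $[-\rho,\rho]^{L+1}$ and that event. Give it Lebesgue measure on the cube and the input law on the other coordinates. This measure is at most $C$ times the law of $x$.

For a pair (8), omitting the index $r$, write

$$\begin{aligned}k_j\phi(a\cdot x)-k_j'\phi'(b\cdot x)-k_j'P(b\cdot x)={}&k_j\big(\phi(a\cdot x)-\phi(b\cdot x)\big)+(k_j-k_j')\,\phi(b\cdot x)\\&+k_j'\,(\phi-\phi'-P)(b\cdot x).\end{aligned}$$

Each term on the right has $L_p(\Omega)$ norm at most $C\delta$. To see this, integrate first over $x_j$, whose coefficient in both $a$ and $b$ is one. For the last two terms use (11) and the choice of $P$. For the first, note that $D=(a-b)\cdot x$ does not depend on $x_j$ and that $ED^2\le\sigma^2\varepsilon_r^2$. If $\varepsilon_r>0$, split $D$ into at most $1+|D|/\varepsilon_r$ steps and apply (10); the resulting factor has bounded $p$th moment because $p\le2$. If $\varepsilon_r=0$, the term vanishes.

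Terms with $j>J+d$ do not depend on $z=(x_0,\dots,x_J)$. Consequently

$$W(x)=\sum_r\sum_{j\le J+d}k'_{r,j}P_r(S^jh_r'\cdot x)$$

is within $C\delta$, in $L_p(\Omega)$, of a function that does not depend on $z$. By Fubini's theorem we can fix the other coordinates in $\Omega$ so that $W$ is within $C\delta$ of a constant on the cube of $z$. As a polynomial in $z$ of degree less than $m_0$, it then has all nonconstant coefficients $O(\delta)$.

The homogeneous part of $W$ of degree $q$ is $\sum_r\pi_{r,q}Q'_{r,q}(z)$ plus a combination, with bounded coefficients, of the $\pi_{r,q'}$ with $q'>q$. Here

$$Q'_{r,q}(z)=\sum_{j\le J+d}k'_{r,j}(S^jh_r'\cdot z)^q .$$

By (9) and (11), the coefficients of $Q'_{r,q}$ differ from those of $Q_{r,q}$ by $O(\delta)$. So for $q_0<q<m_0$ these forms are linearly independent, uniformly for small $\delta$. Descending induction on $q$ gives $|\pi_{r,q}|\le C\delta$ for all $q>q_0$. ∎

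### 4.4 Proof of Theorem 3

*Prediction error.* Let $\gamma_n$ be the minimum of $\|G-F\|_2^2+\ell(G)/n$ over admissible $G$ with $R(G)\le R$, attained at $G^*$. Write $\|G\|_{(n)}^2=n^{-1}\sum G_t^2$, and similarly for $Z$.

Condition on the input and apply (2) with $w_t=(G-F)_t/(2\sigma_Z^2)$. Markov's inequality and (3) show that, with probability at least $1-e^{-v}$, all admissible $G$ satisfy

$$2\sum_tZ_t(G-F)_t\le\tfrac12\sum_t(G-F)_t^2+4\sigma_Z^2(\ell(G)+v).$$

Hence, uniformly in $G$,

$$L_n(G)-\|Z\|_{(n)}^2\ge\tfrac12\|G-F\|^2_{(n)}+4\sigma_Z^2\ell(G)/n-O_P(1/n). \tag{12}$$

By stationarity, Markov's inequality and (2),

$$\|G^*-F\|_{(n)}^2=O_P(\gamma_n),\qquad L_n(G^*)-\|Z\|_{(n)}^2=O_P(\gamma_n). \tag{13}$$

Next let $H=|G-G^*|^p$, so that $0\le H\le B:=(2\log n)^p$. Then $Ee^{-H/B}\le e^{-EH/(2B)}$. The $H_t$ are independent within each residue class modulo $m_n$, so Hölder's inequality gives

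$$E\exp\Big(-\frac{1}{Bm_n}\sum_tH_t\Big)\le\exp\Big(-\frac{n\,EH}{2Bm_n}\Big).$$

Using Markov's inequality and (3) again, we get, uniformly in $G$,

$$\|G-G^*\|_p^p\le2\|G-G^*\|_{(n)}^p+2Bm_n\big(\ell(G)+O_P(1)\big)/n . \tag{14}$$

Note that $Bm_n=O(\log^4n)$ and $\ell(G)\le n/\log^5n$. If $\gamma_n\to0$, then (12)–(14) have two consequences for a random admissible $\hat G$:

$$L_n(\hat G)\le L_n(G^*)+o(1)\ \Longrightarrow\ \|\hat G-F\|_2\to0\text{ in probability}, \tag{15}$$

$$L_n(\hat G)\le L_n(G^*)\ \Longrightarrow\ \|\hat G-F\|_p^p=O_P\big(\gamma_n^{p/2}+\gamma_n\log^4n\big). \tag{16}$$

*Proof of (i).* The system $F$ is an $L_2$ limit of candidates with $R$ branches. Indeed, first truncate and round the $k_r$, and round the constant term. Then replace each $\phi_r$ by a compactly supported continuous function, truncate and round the $h_r$, and approximate the continuous functions uniformly by rational step functions. Every fixed candidate is eventually admissible, so $\gamma_n\to0$. Now apply (15) and Theorem 2.

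*The number of branches.* We have $L_n(\hat F_n)\le L_n(G^*)+R/\log n$. By (15) and Theorem 2, $P\{R(\hat F_n)<R\}\to0$. If $R(\hat F_n)>R$, then $L_n(\hat F_n)\le L_n(G^*)-1/\log n$. By (12) and (13), this event has vanishing probability provided $\gamma_n\log n\to0$.

On the event $R(\hat F_n)=R$ we have $L_n(\hat F_n)\le L_n(G^*)$, so (16) and Theorem 2 apply. It therefore suffices to show that $\gamma_n=O(n^{-2\beta/(2\beta+1)})$ in case (ii) and $\gamma_n=O(n^{-1}\log^2n)$ in case (iii).

*Approximation of the filters.* Keep $C\log n$ taps of each filter and round them, preserving $h_{r,0}=1$, so that each filter changes by at most $n^{-3}$ in the norm $|\cdot|_1$. Round the constant term to the same accuracy. This contributes $O(\log^2n)$ to $\ell$.

A piecewise $\beta$-smooth $\phi$ is bounded and satisfies $\int_{-n}^n|\Delta_s\phi|^2\le Cn|s|$. This follows from $\sum\nu c_\nu^2\le C$ on each piece and from boundedness near the endpoints. Let $U$ and $U+D$ be the outputs of a true and a rounded front filter. The variable $D$ does not depend on $x_0$, and given the other coordinates $U$ has a density bounded by $\sup f$. Hence

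$$E|\phi(U+D)-\phi(U)|^2\le CnE|D|+CP\{|U|>n\}=O(n^{-2}).$$

Moreover, for every $q$ the density of $U+D$ is at most $C_q(1+|u|)^{-q}$, uniformly in $n$. Indeed, it is the convolution of $f$ with a law whose moments are bounded uniformly in $n$.

*Proof of (ii).* Let $N=n^{1/(2\beta+1)}$. On each smooth piece within $[i,i+1)$, $|i|\le\sqrt N$, keep $K_i=\lceil N/(1+i^2)\rceil$ coefficients. Round them toward zero to multiples $wz_\nu$ of a power of two $w$ that is within a factor two of $K_i^{-\beta-1/2}$. Round the finitely many noninteger endpoints to accuracy $1/n$, and use zero outside these pieces.

The approximants are uniformly bounded, and the squared Lebesgue error of the series on a piece is $O(K_i^{-2\beta})$. By the decay of the density, the total mean square error is $O(N^{-2\beta})$. The coefficients of a piece satisfy

$$\sum_{\nu\le K_i}\log(3+3|z_\nu|)\le\sum_{\nu\le K_i}\Big(\beta\log\frac{K_i}\nu+C+Cz_\nu^2\Big(\frac\nu{K_i}\Big)^{2\beta}\Big)\le CK_i .$$

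Its remaining data contribute $O(\log n)$. Altogether $\ell=O(N+\sqrt N\log n+\log^2n)=O(N)$. The candidate is admissible for large $n$, and $\gamma_n=O(N^{-2\beta}+N/n)$, as required.

*Proof of (iii).* Restrict each step function to $[-n,n)$, and round its levels and thresholds to accuracy $1/n$. The mean square error is $O(1/n)$, and these data contribute $O(\log n)$ to $\ell$. Together with the filters, this gives $\gamma_n=O(n^{-1}\log^2n)$. ∎

## 5. COMMENTS AND CONCLUSIONS

Under (A)–(C), the hidden blocks of a sum of sandwich systems can be recovered as accurately, up to a constant, as its output can be predicted by a model with the same number of branches. Theorem 2 is deterministic, so it applies to any fitting method that returns such a model, whether it uses Hermite series, splines or another basis. Under the conditions of Theorem 3(ii), the number of branches, the filter lengths and the numbers of series terms are all selected from the data.

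The results have several limits. The constants depend on the true system, and no uniformity is claimed as two front filters approach each other or a nonlinearity approaches a polynomial. The errors of the nonlinearities are integrated over compact subintervals of their ranges, and the output filters are controlled on each fixed set of lags. The rates for the filters are inherited from the prediction error and are not claimed to be optimal. Finally, the estimate is defined by a finite but exhaustive search; an efficient algorithm with the same guarantees remains to be found.
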